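# ISOLATED TOUCH POINTS IN STATE-CONSTRAINED PARABOLIC CONTROL PROBLEMS WITH REMOTE TIME-DEPENDENT CONTROLS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study a linear-quadratic control problem for the heat equation with absorption in a bounded Lipschitz domain of arbitrary dimension. The controls are finitely many unconstrained functions of time, and the state is bounded at one interior point. The actuator profiles are nonnegative and vanish near this point. The nearest one is closer to it than the boundary and satisfies a regularity condition. For a time-independent target, an analytic bound and a strictly feasible initial state, we prove that the active set has no accumulation point before the final time. Hence there are no boundary arcs and no interior chattering, and the Lagrange multiplier is a sum of Dirac measures. No genericity or strict complementarity is assumed. If the bound is constant, the stationary problem has a positive multiplier and the transfer function has no imaginary zero, the number of touch points grows at least exponentially with the horizon.

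## 1. INTRODUCTION

The multipliers of pointwise state constraints in parabolic control are Borel measures, see Casas [6]. De los Reyes, Merino, Rehberg and Tröltzsch [8] pointed out that applications usually involve finitely many fixed actuators with time-dependent amplitudes. They proved second-order sufficient conditions for this class. For controls in $\mathbb R^m$ they used semi-infinite programming, and they gave elliptic examples with very different active sets. Their work leads to the question of which active sets and multipliers occur for time-dependent controls.

For ordinary differential equations, the answer depends on the order of the constraint, that is, the number of time derivatives needed to make the control appear, see Jacobson, Lele and Speyer [11]. Boundary arcs are common for orders one and two. For order three, Robbins [15] found a boundary arc that is entered through infinitely many touch points, a phenomenon called chattering. Recent work on such contacts is [12]. No-gap second-order conditions such as those of [4] assume finitely many junctions.

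Less is known for parabolic equations. Bonnans and Jaisson [5] analyze junctions for constraints of finite order, and Aronna, Bonnans and Kröner [1] assume a finite arc structure for integral constraints. If the state is constrained away from the actuators, the order is infinite and these theories do not apply. Betts, Campbell and Engelsone [3] studied the numerical behavior of constraints of high order. We know of no structure theorem for infinite order.

We obtain one for linear-quadratic problems constrained at a single interior point, under (A.1) and (A.2) below. First, the optimal state touches the bound only at isolated times before $T$ (Theorem 1). Thus both ways of entering a boundary arc disappear. The statement resembles the bang-bang principle, where switching points can accumulate only at $T$, cf. [7]. That principle rests on analyticity in time. Here the state is only of Gevrey class 2, so that regularity alone does not exclude zeros of infinite order.

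Second, suppose that the data are autonomous, the stationary optimum presses against the bound and the transfer function has no imaginary zero. Then the expected boundary arc is replaced by at least $e^{cT}$ touch points, between which the distance to the bound is at most $\exp(-e^{cT})$ (Theorem 4).

Several tools are adapted from other subjects. Differential operators of infinite order appear in the flatness approach [13]. Weighted energy identities are used for higher-order free boundary problems in [2], and frequency conditions on shifted lines in [16]. Our choice of weights is a variant of Pólya peaks [9].

## 2. THE CONTROL PROBLEM

### 2.1. Problem statement

We consider

$$
\textbf{(P)}\quad\begin{cases}
\displaystyle\min_{u\in L^2(0,T;\mathbb R^m)} J(u)=\frac12\int_0^T\|y(t)-y_d\|_{L^2(\Omega)}^2dt+\frac\lambda2\int_0^T|u(t)|^2dt\\[1mm]
\text{subject to}\\
y_t-\Delta y+c_0y=\sum_{i=1}^me_i(x)u_i(t)\quad\text{in }\Omega\times(0,T),\\
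\partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0,\\
y(x_0,t)\le b(t)\quad\text{for all }t\in[0,T_1].
\end{cases}
$$

### 2.2. Main assumptions and notation

**(A.1)** (Data) $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded Lipschitz domain, $x_0\in\Omega$, $c_0,\lambda>0$, $0<T_1\le T$, $y_d\in L^2(\Omega)$ and $y_0\in C(\bar\Omega)$. The bound $b$ is real analytic on $[0,T]$, and $y_0(x_0)<b(0)$.

**(A.2)** (Remote actuators) The $e_i\in L^\infty(\Omega)$ are nonnegative. There are $0<d<d'<\operatorname{dist}(x_0,\partial\Omega)$ such that all $e_i$ vanish on $B_d(x_0)$ and
$$\int_{|x-x_0|=r}e_i\,dS=(r-d)^{\gamma_i}\psi_i(r)\quad\text{for a.a. }r\in(d,d'),$$
with $\gamma_i\ge0$ and $\psi_i\in C^\infty[d,d']$. We have $\psi_1(d)>0$, and for every other $i$ either $\psi_i(d)>0$ or $\psi_i\equiv0$.

For instance, (A.2) holds for indicator functions of balls if the first is nearest to $x_0$ and has a distance in $(0,\operatorname{dist}(x_0,\partial\Omega))$ from it. By parabolic scaling we assume $d=1$.

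The letters $c,C,M$ denote positive constants that may change. We write $\langle s\rangle=1+|s|$ and $\hat v(s)=\int_{\mathbb R}e^{-st}v(t)\,dt$, and we use principal square roots. A function is *flat* at a point if it vanishes there with all derivatives. The Phragmén–Lindelöf principle [14] is used in the following form: a function that is holomorphic and $O(e^{C\sqrt{|s|}})$ in a sector of opening at most $\pi$, continuous on its closure and bounded on its boundary, is bounded.

### 2.3. Necessary optimality conditions

Let $A=-\Delta+c_0$ with Neumann conditions and $Bu=\sum e_iu_i$. Put $k_i(t)=(e^{-tA}e_i)(x_0)$ for $t>0$ and $k_i(t)=0$ otherwise. Then $0\le k_i\le Ce^{-c_0t}$, and
$$y(x_0,t)=(e^{-tA}y_0)(x_0)+(k^\top*u)(t)$$
is continuous. The function $k_1$ is analytic for $t>0$ and nonzero by (2.5) below. Hence a sufficiently negative constant first control is strictly feasible.

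Therefore (P) has a unique solution $(\bar u,\bar y)$, and there is a measure $\mu\ge0$ on $[0,T_1]$ with
$$\lambda\bar u(t)+\int_t^TB^*e^{-(t'-t)A}(\bar y(t')-y_d)\,dt'+\int k(t'-t)\,d\mu(t')=0,\qquad w\mu=0.\tag{2.1}$$
Here $w=b-\bar y(x_0,\cdot)$. The active set is $\mathcal A=\{t\in[0,T_1]:w(t)=0\}$.

### 2.4. The transfer function

Define $\rho(t)=B^*(2A)^{-1}e^{-|t|A}B$, so that $\hat\rho(s)=B^*(A^2-s^2)^{-1}B$. We introduce the kernels $G_0$ and $G$ by
$$\hat G_0(s)=\hat k(s)^\top(\lambda+\hat\rho(s))^{-1},\qquad \hat G(s)=\hat G_0(s)\hat k(-s).$$
The kernel $G$ is real and even. For $\operatorname{Im}s>0$, put $z=z(s)=\sqrt{-2is}=\sqrt s+\sqrt{-s}$ and
$$\epsilon(s)=|s|^{-3/2}+(|s|\operatorname{Im}s)^{-1}+|s|^Me^{-c\operatorname{Im}s/\sqrt{|s|}}.$$

**Lemma 1.** *There are an even entire function $P$ and an odd entire function $\tilde P$, with real Taylor coefficients, and constants $a_0,C_0>0$, $\alpha\in\mathbb R$ such that*
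$$|P(s)|+|\tilde P(s)|\le C\langle s\rangle^M\exp\sqrt{|s|+|\operatorname{Im}s|}\quad\text{on }\mathbb C,\tag{2.2}$$
$$P(s)=a_0z^\alpha e^z(1+o(1))\quad\text{as }s\to\infty,\ |\operatorname{Re}s|\le\operatorname{Im}s,\tag{2.3}$$
$$|P\hat G-1|+|\tilde P\hat G-i|\le C\epsilon(s)\quad\text{for }\operatorname{Im}s\ge C_0.\tag{2.4}$$

*Proof.* The function $\hat k_i(s)=((s+A)^{-1}e_i)(x_0)$ is holomorphic off $(-\infty,-c_0]$. Let $|\operatorname{Im}s|\ge1$ and $\zeta=\sqrt{s+c_0}$. Let $F$ be the decaying fundamental solution of $-\Delta+\zeta^2$ with pole $x_0$. Take a radial cutoff $\chi$ supported in $B_{d'}(x_0)$ and equal to one near $\bar B_1(x_0)$. Green's formula gives
$$\hat k_i(s)=\int\chi Fe_i\,dx+\int(2\nabla\chi\cdot\nabla F+F\Delta\chi)\,(s+A)^{-1}e_i\,dx.$$
At distance $r\ge1$, the Bessel function $F$ equals $c_n\zeta^{(n-3)/2}r^{(1-n)/2}e^{-\zeta r}$ times an asymptotic series in $(\zeta r)^{-1}$. Hence the second integral is $O(|s|^Me^{-(1+c)\operatorname{Re}\zeta})$. To the first we apply Watson's lemma, which is uniform in $\operatorname{Re}\zeta\ge0$ for smooth amplitudes of compact support [10]. We obtain
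$$e^{\sqrt s}\hat k_i(s)=b_is^{-\beta_i}\big(1+b_i's^{-1/2}+b_i''s^{-1}+O(|s|^{-3/2})\big)+O(|s|^Me^{-c\operatorname{Re}\sqrt s})\tag{2.5}$$
with real constants and $b_1>0$.

Now let $\operatorname{Im}s\ge C_0$. Then $|\arg z|<\pi/4$, $\sqrt{\pm s}=e^{\pm i\pi/4}z/\sqrt2$ and $|\hat\rho(s)|\le C/(|s|\operatorname{Im}s)$. Moreover,
$$\operatorname{Re}z-|\operatorname{Im}z|=2\min_\pm\operatorname{Re}\sqrt{\pm s}\ge\operatorname{Im}s/\sqrt{|s|}.\tag{2.6}$$
We multiply the expansions (2.5) for $s$ and $-s$, sum over $i$ and invert the main part. This gives a finite real linear combination $q(z)=a_0z^\alpha+\dots$ of real powers of $z$, with leading coefficient $a_0>0$, such that $q(z)e^z\hat G(s)=1+O(\epsilon(s))$.

For a power $z^\beta$, choose an integer $l>\max(\beta,0)$ and consider the entire function
$$\frac{z^l}{\Gamma(l-\beta)}\int_0^1e^{z(1-t)}t^{l-\beta-1}dt.$$
It is $O(\langle z\rangle^l(1+e^{\operatorname{Re}z}))$, and it equals $z^\beta e^z+O(|z|^l)$ for $|z|\ge1$, $|\arg z|\le\pi/4$. Let $E$ be the linear combination of these functions that corresponds to $q$, and set
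$$P(s)=\sum_{j=0}^3E(i^jz),\qquad \tilde P(s)=i\sum_{j=0}^3(-1)^jE(i^jz).$$
Since $z^4=-4s^2$ and $iz^2=2s$, both are entire with the stated symmetries. The estimates follow from (2.6) and $(\operatorname{Re}z)^2=|s|+\operatorname{Im}s$. □

**Lemma 2.** *Let $\hat\vartheta$ be holomorphic and $O(\langle s\rangle^{-3/2})$ in $\{|\operatorname{Re}s|<c(1+|\operatorname{Im}s|)\}$. Then $\vartheta\in C^{1/2}(\mathbb R)$ decays exponentially, and*
$$|\vartheta^{(j)}(t)|\le C^jj!\,|t|^{1/2-j}e^{-c|t|}\qquad(j\ge1,\ t\ne0).\tag{2.7}$$
*If a measure $h$ has uniformly bounded variation on unit intervals and is analytic on an open interval, then $\vartheta*h$ is analytic there. The bounds depend only on those for $h$.*

*Proof.* For (2.7), move the inversion contour to $\operatorname{Re}s=-\frac c2(1+|\operatorname{Im}s|)\operatorname{sgn}t$. For the last claim, split $h=h1_I+h1_{\mathbb R\setminus I}$ with a compact interval $I$ of analyticity. The second part is covered by (2.7). The $j$-th derivative of $\vartheta*(h1_I)$ is $\vartheta*(h^{(j)}1_I)$ plus $2j$ boundary terms $\pm\vartheta^{(l)}h^{(j-1-l)}$. All these are $O(C^jj!)$ locally in the interior of $I$. □

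The matrix $\lambda+\hat\rho$ is positive definite on the imaginary axis. By (2.4) and (2.5), Lemma 2 therefore applies to $\hat G_0$, $\hat G$, $(\lambda+\hat\rho)^{-1}-\lambda^{-1}$ and $\hat r:=P\hat G-1$.

### 2.5. An obstacle problem of infinite order

Let $\mathcal E$ be the class of functions $v$ with
$$|\hat v(i\xi)|\le C\langle\xi\rangle^Me^{-\sqrt{2|\xi|}}\qquad(\xi\in\mathbb R)$$
for some $C,M$. Cutoffs $0\le\chi\le1$ in time are taken of Gevrey class $3/2$, so that $|\hat\chi(i\xi)|\le Ce^{-c|\xi|^{2/3}}$. Multiplication by $\chi$ preserves $\mathcal E$, because the square root is subadditive. It also maps analytic functions into $\mathcal E$.

Write $P(s)=\sum p_js^j$. Cauchy's estimates on $|s|=|\xi|+1$ give $\sum|p_j||\xi|^j\le C\langle\xi\rangle^Me^{\sqrt{2|\xi|}}$. Hence, for $v\in\mathcal E$, the series $P(\partial)v=\sum p_jv^{(j)}$ converges in distributions and has the transform $P\hat v$. The operator $P(\partial)$ is local. It maps analytic functions to analytic functions, since $P$ has order $1/2$. The same holds for $\tilde P(\partial)$.

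**Lemma 3.** *On $(0,T)$ we have $w=G*\mu+g$ with $g$ real analytic. Hence $w\in C^\infty(0,T)$ and*
$$P(\partial)w=\mu-f,\qquad f:=-r*\mu-P(\partial)g.\tag{2.8}$$
*If $t_0\in(0,T)$ and $\mu([t_0-\tau,t_0+\tau])=O(\tau^l)$ for an integer $l\ge0$, then $f$ differs from a polynomial of degree at most $l$ by $O(|t-t_0|^{l+1/2})$.*

*Proof.* Extend $\bar u$ by zero, continue $\bar y$ to $t>T$, and put $h=\lambda\bar u+\rho*\bar u+k(-\cdot)*\mu\in L^2(\mathbb R)^m$. Writing $\int_t^T=\int_t^\infty-\int_T^\infty$ in (2.1), we find on $(0,T)$
$$h(t)=B^*A^{-1}(1-e^{-(T-t)A})y_d-B^*(2A)^{-1}\big(e^{-tA}y_0-e^{-(T-t)A}\bar y(T)\big).\tag{2.9}$$
This function is analytic. The Fourier transform gives $k^\top*\bar u=G_0*h-G*\mu$. Thus $g=b-(e^{-tA}y_0)(x_0)-G_0*h$, which is analytic by Lemma 2. Equation (2.8) follows.

For the last claim let $t_0=0$. In $\int r(t-t')\,d\mu(t')$, subtract the Taylor polynomial of degree $l$ in $t$ from the integrand. By (2.7), its coefficients are $\mu$-integrable. The remainder is at most
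$$C|t|^{l+1}\int_{|t'|>2|t|}|t'|^{-l-1/2}d\mu+C\int_{|t'|\le2|t|}\Big(|t|^{1/2}+\sum_{j=1}^l|t|^j|t'|^{1/2-j}\Big)d\mu.$$
A dyadic decomposition bounds this by $C|t|^{l+1/2}$. □

## 3. STRUCTURE OF THE ACTIVE SET

### 3.1. The main result

**Theorem 1.** *Assume* (A.1) *and* (A.2)*. Then $w$ is not flat at any $t_0\in(0,T)$ with $t_0\le T_1$. Consequently, $\mathcal A$ has no accumulation point in $[0,T)$. It contains no interval of positive length, and it is finite if $T_1<T$.*

**Corollary 1.** *Under the same assumptions, $\mu$ is an at most countable sum of Dirac measures, finite if $T_1<T$. The optimal control belongs to $C^\infty(0,T)$ and is analytic on $(0,T)\setminus\mathcal A$.*

The assertion on $\bar u$ follows from Lemma 2 and $\hat{\bar u}=(\lambda+\hat\rho)^{-1}\hat h-\hat G_0(-\cdot)^\top\hat\mu$, since $G_0$ is smooth.

To prove Theorem 1, suppose that $w$ is flat at $t_0$, and translate $t_0$ to $0$. Let $\chi$ be a cutoff of small support that equals one on $[-2\delta,2\delta]$. Put $v_\pm(t)=(\chi w)(\pm t)1_{t>0}$. Let $\nu_+$ and $\nu_-$ be the restrictions to $(0,2\delta)$ of $\mu-f$ and of its reflection.

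**Lemma 4.** *We have $v_\pm\in\mathcal E$, $\mu(\{0\})=0$ and $P(\partial)v_\pm=\nu_\pm$ on $(-\infty,2\delta)$. Moreover,*
$$\int_{(0,\delta)}e^{-qt}d\nu_\pm=O(q^Me^{-\sqrt q})\qquad(q\to\infty).\tag{3.1}$$

*Proof.* By flatness and $\chi w\in\mathcal E$,
$$|\xi|^j|\hat v_\pm(i\xi)|\le C\|(\chi w)^{(j)}\|_\infty\le C2^{-j}\,\Gamma(2j+M).$$
Choosing $2j$ closest to $\sqrt{2|\xi|}$ shows $v_\pm\in\mathcal E$. By Phragmén–Lindelöf, every $v\in\mathcal E$ with compact support in $[0,\infty)$ satisfies
$$|\hat v(s)|\le C\langle s\rangle^Me^{-2\operatorname{Re}\sqrt s}\qquad(\operatorname{Re}s\ge0).\tag{3.2}$$
Hence $P(q)\hat v_\pm(q)=O(q^Me^{-\sqrt q})$.

By locality, $P(\partial)v_\pm=\nu_\pm+\pi_\pm(\partial)\delta_0$ on $(-\infty,2\delta)$ with polynomials $\pi_\pm$. So $P(q)\hat v_\pm(q)$ equals the integral in (3.1), which tends to zero, plus $\pi_\pm(q)+O(q^Me^{-\delta q})$. This forces $\pi_\pm=0$ and gives (3.1). Adding the two sides shows $\mu(\{0\})=0$. □

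We shall see that either $f$ is positive on both sides of $0$ and vanishes at most to finite order, or $\mu$ vanishes to infinite order at $0$. The next two subsections treat these cases. In them, $x$ and $y$ denote scalar variables.

### 3.2. Multipliers that are not flat

**Theorem 2.** *Let $v\in\mathcal E$ be nonnegative with compact support in $[0,\infty)$. Suppose that $v\,P(\partial)v=-fv$ on $(-\infty,2\delta)$, where $f$ is continuous and $f(t)\ge ct^j$ on $(0,\delta)$ for an integer $j\ge0$. Then $v$ vanishes near $0$.*

The hypothesis makes a weighted energy of $v$ negative. The exponential weight rotates the phase of $P$. If $v$ reached zero at $t=0$, we could choose the weight so that, at the dominant frequency, the rotation is a multiple of $2\pi$. A suitable average of the energy would then be nonnegative, up to a negligible error.

*Proof.* Suppose that $0\in\operatorname{supp}v$. Put $W=\hat v$ and $N=-\log W$ on $(0,\infty)$. Then $|W(s)|\le W(\operatorname{Re}s)$, the function $N$ is smooth and concave, and $N(q)=o(q)$. By (3.2), $N(q)\ge\sqrt q$ for $q\ge q_0\ge2$.

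Parseval's formula gives, for $s=\sigma+i\xi$ and any fixed $\sigma\in[0,p]$,
$$I(p):=\langle P(\partial)v,e^{-pt}v\rangle=\frac1\pi\operatorname{Re}\int_0^\infty P(s)W(s)W(p-s)\,d\xi.\tag{3.3}$$
Jensen's inequality yields $\int t^je^{-pt}v\,dt\ge N'(p)^jW(p)$. Also $N'(p)\ge p^{-3}(N(p^3)-N(p))\ge p^{-2}$ for large $p$. The contribution of $t\ge\delta$ is $O(p^Me^{-\delta p})$, which is negligible. Therefore
$$I(p)\le-p^{-M}W(p)\quad\text{for all large }p.\tag{3.4}$$

*Step 1: $N(q)/\sqrt q\to\infty$.* Otherwise $\liminf N(q)/\sqrt q=2\sqrt{\varrho_0}$ with $1\le\varrho_0<\infty$. In the first quadrant put $a_\pm=\operatorname{Re}\sqrt s\pm\operatorname{Im}\sqrt s$, so that $a_+a_-=\operatorname{Re}s$. Define
$$H_\varrho=-a_+-\varrho a_-\ \text{ if }a_+\ge\varrho a_-,\qquad H_\varrho=-2\sqrt{\varrho a_+a_-}\ \text{ otherwise}.$$
For $0<\varrho<\varrho_0$ we have $|W|\le C\langle s\rangle^Me^{H_\varrho}$. For $\varrho\le1$ this follows from (3.2). For $\varrho>1$, use $|W(s)|\le W(\operatorname{Re}s)$ where $a_+\le\varrho a_-$, and Phragmén–Lindelöf in the remaining sector.

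By (2.2), the integrand of (3.3) at $s=p(x+iy)$ is bounded, up to a polynomial factor, by $\exp(\sqrt p\,F_\varrho(x,y))$, where
$$F_\varrho(x,y)=a_+(x+iy)+H_\varrho(x+iy)+H_\varrho(1-x+iy).$$
Take $\varrho=\varrho_0$ and $x=1/2$. Where $a_+<\varrho_0a_-$, we have $F\le-3\sqrt{\varrho_0/2}<-2\sqrt{\varrho_0}$. Elsewhere $F=-a_+-\varrho_0/a_+\le-2\sqrt{\varrho_0}$. Equality holds only at the point with $a_+=\sqrt{\varrho_0}=2\varrho_0a_-$, and there $\partial_xF=\partial_xa_+>0$.

Since $F\le-\sqrt y$ for large $y$, it follows that $\sup_yF_\varrho(x,y)<-2\sqrt{\varrho_0}$ for some $x<1/2$ and some $\varrho<\varrho_0$. By (3.3) and (3.4), this contradicts the definition of $\varrho_0$.

*Step 2: Estimates at peaks.* For large $p$ define
$$\tau=N'(p),\quad\omega=N(p)-p\tau,\quad\kappa=p/\omega,\quad D=\kappa^2/\omega,\quad V(s)=e^{\tau s}W(s).$$
By concavity, $V(q)\ge V(p)=e^{-\omega}$ for $q>0$. For $\gamma\in[\frac12,1]$, we call $p\to\infty$ a sequence of *$\gamma$-peaks* if $\omega/\sqrt p\to\infty$ and
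$$\log V((1+\theta)p)\le-\omega\big(1-\tfrac\gamma2\theta^2-|\theta|^3\big)\qquad(|\theta|\le\tfrac14).\tag{3.5}$$

Let $q=(1+\theta)p$, $0\le\sigma\le q$, $\xi\ge0$ and $Y=\sqrt{2\xi}$. With $\Delta=\min(p^2/Y^3,\sqrt p)+\log(p+\xi)$, we claim
$$\log|V(\sigma+i\xi)|\le-\Big(1-\frac\sigma q\Big)Y+\frac\sigma q\log V(q)+C\Delta,\qquad\log|P(\sigma+i\xi)|\le Y+C\Delta.\tag{3.6}$$
The second bound follows from (2.2). For the first, majorize $\log|V|$ by its Poisson integral in the strip $0<\operatorname{Re}s<q$, where $V$ is bounded. On the right side use $|V|\le V(q)$, and on the left side use $v\in\mathcal E$. The harmonic measure on the left side has mass $1-\sigma/q$, is symmetric about $\xi$, and has second moment at most $q^2/4$. It remains to note that
$$2\sqrt{2\xi}-\sqrt{2|\xi+\eta|}-\sqrt{2|\xi-\eta|}\le C\min(\eta^2/Y^3,\sqrt{|\eta|}).$$

Next let $\sigma_1,\sigma_2\in[0,3p/4]$ with $\sigma_1+\sigma_2=\kappa(\omega+x)$, and let $45|x|\le Z_0=o(\omega)$. Along a sequence of peaks,
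$$\int_{|Y-\omega|\ge Z_0}|P(\sigma_1+i\xi)V(\sigma_1+i\xi)V(\sigma_2-i\xi)|\,d\xi\le e^{-\omega-cZ_0^2/\omega+C(D+\log p)}.\tag{3.7}$$
To see this, put $Z=Y-\omega$, and let $\theta$ be the point of $[-\frac14,\frac14]$ nearest to $Z/\omega$. By (3.5) and (3.6), the logarithm of the integrand is at most $C\Delta$ plus
$$-\omega-Z+\frac{1+x/\omega}{1+\theta}\Big(Z+\frac34\omega\theta^2\Big)\le-\omega-\frac1{20}\min\Big(\frac{Z^2}\omega,|Z|\Big)+\frac{2|xZ|}\omega.$$
We have $\Delta\le8D+\log(p+\xi)$ for $Y\ge\omega/2$, and $\Delta=o(\omega)$ otherwise. Integration gives (3.7).

*Step 3: $\liminf N(q)/q^\gamma>0$ for every $\gamma\in(\frac12,\frac23)$.* Suppose not. For each $\varepsilon>0$, the function $N(q)/q-\varepsilon q^{\gamma-1}$ has a negative minimum on $[q_0,\infty)$ at some $p$, and $p\to\infty$ as $\varepsilon\to0$. Stationarity gives $\omega=\varepsilon(1-\gamma)p^\gamma\ge(1-\gamma)N(p)$. Minimality gives
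$$\log V(tp)\le-\omega\,\frac{t^\gamma-\gamma t}{1-\gamma}\qquad(tp\ge q_0).$$
By Step 1 and Taylor's formula, these $p$ are $\gamma$-peaks. Moreover, $\kappa/\omega\to0$ and $D\ge p^{2-3\gamma}$, so that $\log p=o(D)$.

For $s=p(x+iy)+i\omega^2/2$, consider the subharmonic function
$$\Psi_p(x,y)=D^{-1}\big(\log|V(s)|+\omega+\kappa y(1-x)\big)$$
on the trapezoid $|y|\le L$, $0\le x\le1+\kappa y/(\gamma\omega)$, with $L$ fixed. There $Y=\omega+\kappa y-Dy^2/2+o(D)$. Hence $\Psi_p\le y^2/2+o(1)$ on the left side. By (3.5), $\Psi_p\le-y^2/(2\gamma)+o(1)$ on the right side.

With $l=1+1/\gamma$, the harmonic polynomial
$$H(x,y)=\tfrac12y^2(1-lx)+\tfrac12x(1-x)-\tfrac l6x(1-x^2)$$
takes the values $y^2/2$ at $x=0$ and $-y^2/(2\gamma)$ at $x=1$. Estimate (3.6) with $\theta=\kappa y/(\gamma\omega)$ gives $\Psi_p\le H+C+o(1)$ on the whole trapezoid, with $C$ independent of $L$. The maximum principle yields
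$$\Psi_p\le H+2C\cos(x-\tfrac12)\cosh y/\cosh L+o(1).$$
Since $L$ is arbitrary, $\Psi_p\le H+o(1)$ locally uniformly in $(0,1)\times\mathbb R$.

By (2.2), $\log|P(s)|\le\omega+\kappa y+D(x^2-y^2)/2+o(D)$. Adding the bounds for $V$ at $(x,y)$ and $(1-x,y)$, we obtain
$$\log|P(s)V(s)V(p-s)|\le-\omega-\frac D{2\gamma}\big(y^2+x(1-\gamma-x)+o(1)\big).$$
Take $x=1/4<1-\gamma$. For the remaining frequencies use (3.7), with $\sigma_1+\sigma_2=p$ and $Z_0$ a large multiple of $\kappa$. It follows that $e^{\tau p}|I(p)|\le e^{-\omega-cD}$. This contradicts (3.4).

*Step 4: Choice of the weight.* For $\kappa=4\pi2^l$, $l\in\mathbb N$, let $p=p_\kappa$ minimize $N(q)/q+\kappa^{-1}\log q$ on $[q_0,\infty)$. Then $p_\kappa\to\infty$. Stationarity gives $p=\kappa\omega$, in agreement with Step 2. Minimality gives $\log V(tp)\le-\omega(t-t\log t)$, which implies (3.5) with $\gamma=1$.

We claim that $\kappa\le\omega^{0.51}$ for infinitely many $l$. Otherwise $p_\kappa\le\kappa^{2.97}$ for all large $l$, and minimality yields
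$$N(p_\kappa)/p_\kappa-N(p_{2\kappa})/p_{2\kappa}\le3\kappa^{-1}\log(2\kappa).$$
Summation gives $N(p_\kappa)/p_\kappa\le C\kappa^{-1}\log\kappa$. But Step 3 with $\gamma=0.665$ gives $N(p_\kappa)/p_\kappa\ge c\kappa^{-0.995}$, a contradiction.

We thus have a sequence of $1$-peaks with $\kappa\le\omega^{0.51}$ and $e^{-i\kappa/2}=1$.

*Step 5: The contradiction.* Along this sequence put $R=\omega^{0.6}$, $\ell=\omega^{0.02}\ge D$ and
$$s(x,y)=\tfrac\kappa2(\omega+x)+i\big(\tfrac12\omega^2+\omega y\big).$$
Note that $R^3/\omega^2\to0$ and $\kappa\le R$. For real $|x|,|y|\le60R$ we have $Y=\omega+y-y^2/(2\omega)+o(1)$. So (3.5) and (3.6) with $\theta=Y/\omega-1$ give
$$\log|V(s(x,y))|\le-\omega-\frac y2+\frac{xy}{2\omega}+C\ell.\tag{3.8}$$
For complex $|\zeta|\le2R$ and the same $y$, expansion of $z$ in (2.3) gives
$$P(s(\zeta,y))=a_0\omega^\alpha\exp\Big(\omega+y-\frac{y^2}{2\omega}+\frac{\kappa^2}{8\omega}-\frac{i\kappa}2-\frac{i\kappa(\zeta-y)}{2\omega}+o(1)\Big).\tag{3.9}$$
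Define the entire functions $\Theta(\zeta)=\exp(-\zeta^2/\omega^{1.14})$ and
$$\Phi(\zeta)=e^{\omega-\zeta^2/(2\omega)}\int_{-50R}^{50R}P(s(\zeta,y))\,V(s(\zeta,y))\,\overline{V(s(\bar\zeta,y))}\,dy.$$
We integrate $\Theta\Phi$ around the rectangle $\zeta=x-it$, $|x|\le R$, $0\le t\le\kappa/2$.

*Upper side.* Put $p'=\kappa(\omega+x)$. By (3.3) with $\sigma=p'/2$ and by (3.7),
$$e^{\tau p'}I(p')=\frac\omega\pi e^{-\omega+x^2/(2\omega)}\operatorname{Re}\Phi(x)+O(e^{-\omega-cR^2/\omega}).$$
By (3.4) and $V(p')\ge e^{-\omega}$, the left-hand side is at most $-\omega^{-M}e^{-\omega}$. Hence
$$\operatorname{Re}\int_{-R}^R\Theta\Phi\,dx\le-\omega^{-M}.\tag{3.10}$$

*Vertical sides.* With $\eta=\kappa t/(2\omega)\le\ell$, we have $s(\zeta,y)=s(x,y-\eta)$ and $s(\bar\zeta,y)=s(x,y+\eta)$. By (3.8) and (3.9),
$$|\Phi(\zeta)|\le e^{C\ell}\int e^{-(x-y)^2/(2\omega)}dy\le e^{C\ell}.$$
Because of the factor $\Theta$, these sides contribute $O(\exp(C\ell-\omega^{0.06}))$.

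*Lower side.* Here $t=\kappa/2$, $\eta=D/4$ and $\Theta(\zeta)=\Theta(x)(1+o(1))$. Fix $x$, and set
$$\phi(y)=V(s(x,y))\exp\Big(\omega+\frac y2-\frac{x^2+y^2}{4\omega}-\frac{iy^2}{2\kappa}\Big).$$
Inserting (3.9) and using $e^{-i\kappa/2}=1$, we find
$$\Theta(\zeta)\Phi(\zeta)=a_0\omega^\alpha\Theta(x)\int_{-50R}^{50R}(1+o(1))\,\phi(y-\eta)\overline{\phi(y+\eta)}\,dy.\tag{3.11}$$
The function $\phi$ is entire, and $s(x,y_1+iy_2)=s(x-2\omega y_2/\kappa,y_1)$. Thus (3.8) gives
$$|\phi(y_1+iy_2)|\le e^{C\ell-(x-y_1)^2/(4\omega)}\qquad(|y_1|\le55R,\ |y_2|\le\kappa R/\omega).\tag{3.12}$$
Replacing $\phi$ by $\phi_0=\phi1_{[-50R,50R]}$ changes the integral in (3.11) by $O(e^{-R^2/\omega})$. By Plancherel's theorem and the Cauchy–Schwarz inequality, the real part of the new integral is at least
$$\frac1{2\pi}\int\big(\cos(2\eta\xi)-o(1)\big)\,|\hat\phi_0(i\xi)|^2\,d\xi.$$
The integrand is nonnegative for $|\xi|\le1/(2\eta)$. For the other $\xi$, move the path that defines $\hat\phi_0$ to $\operatorname{Im}y=-(\kappa R/\omega)\operatorname{sgn}\xi$. By (3.12),
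$$|\hat\phi_0(i\xi)|\le e^{C\ell}\big(e^{-\kappa R|\xi|/\omega}+|\xi|^{-1}e^{-R^2/\omega}\big).$$
Since $\kappa R/(\omega\eta)=4R/\kappa\ge\omega^{0.09}$, we conclude that $\operatorname{Re}(\Theta\Phi)\ge-\exp(-\omega^{0.08})$ on the lower side.

By Cauchy's theorem, the estimates on the lower and vertical sides contradict (3.10). □

### 3.3. Flat multipliers

**Theorem 3.** *If $w$ is flat at $0$ and $\mu([-\tau,\tau])=O(\tau^l)$ for every $l$, then $\mu$ vanishes near $0$.*

*Proof.* Put $S=\tilde P\hat G$ and $U(s)=\int e^{-s|t|}d\mu(t)$. Then $|U(s)|\le U(\operatorname{Re}s)$, and $U(q)$ decays faster than every power of $q$. Let $\mathcal C$ consist of the segment from $0$ to $iy(0)$ and the curve $q+iy(q)$, $q\ge0$, where
$$y(q)=C_1\sqrt{q+2}\,\log(q+2).$$
By (2.4), we can fix $C_1$ so large that $y(0)\ge C_0$ and $|S-i|\le C\langle s\rangle^{-1}$ on $\mathcal C$.

*Step 1: Moment estimates.* Let $j$ be odd. For a tempered distribution $F$, the $j$-th derivative at $0$ of its Gaussian mollification is
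$$\Lambda_\varepsilon F=\frac1{2\pi i}\int_{i\mathbb R}s^je^{\varepsilon s^2}\hat F(s)\,ds.$$
For $F=\tilde P(\partial)v_\pm$, rotate the contour to $\arg s=\pm\pi/3$. By (2.2) and (3.2), $\hat F=O(e^{-c\sqrt{|s|}})$ for $|\arg s|\le\pi/3$. We may let $\varepsilon\to0$ and close the contour. Hence $\Lambda_\varepsilon\tilde P(\partial)(\chi w)\to0$.

Near $0$, the distribution $\tilde P(\partial)(\chi w-G*\mu)$ equals the analytic function $g_1=\tilde P(\partial)g$. Therefore $\Lambda_\varepsilon\tilde P(\partial)(G*\mu)\to-g_1^{(j)}(0)$.

Since $s^jS(s)$ is even, we may replace $\hat\mu$ by $U$ in the last expression. We rotate the part of the contour above $iy(0)$ to the direction $e^{i\pi/3}$, let $\varepsilon\to0$, and then move it to $\mathcal C$. This is allowed because $S$ is holomorphic and polynomially bounded for $\operatorname{Im}s\ge C_0$. The lower half is treated symmetrically. We obtain
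$$\Big|\operatorname{Im}\int_{\mathcal C}s^jS(s)U(s)\,ds\Big|=\pi|g_1^{(j)}(0)|\le C_2^jj!.$$
With $i$ in place of $S$, the imaginary part would be $\int_0^\infty q^jU\,dq$. So every odd real polynomial $\Pi=\sum\pi_js^j$ satisfies
$$\int_0^\infty\Pi U\,dq\le\sum|\pi_j|C_2^jj!+C\int_{\mathcal C}\langle s\rangle^{-1}|\Pi(s)|\,U(\operatorname{Re}s)\,|ds|.\tag{3.13}$$

*Step 2: Test polynomials.* Fix a small $\tau\in(0,1/(2C_2))$. For large odd $K$ put
$$L=\frac1\tau\sum_{l=1}^K\frac1l,\qquad E(s)=\prod_{l=1}^K\Big(1+\frac s{Ll}\Big),\qquad\Pi(s)=E(s)-E(-s).$$
The coefficients of $E$ are nonnegative and at most $\tau^j/j!$. Hence the sum in (3.13) and the integral over the vertical segment are bounded independently of $K$. On the curve,
$$|\Pi(s)|\le2|E(s)|\le2E(q)\exp\Big(\frac{y(q)^2}2\sum_{l=1}^K(Ll+q)^{-2}\Big).$$
The last sum is at most $\min(1/(Lq),K/q^2)$. For $2\le q\le K^2$ we have $1/L\le2\tau/\log q$, so the exponent is at most $CC_1^2\tau\log q$. For all other $q\ge0$ it is bounded. If $\tau$ is small enough, we get $|\Pi(s)|\le C\langle q\rangle^{1/2}E(q)$, uniformly in $K$.

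On the other hand, $\Pi\ge0$ on $[0,\infty)$, and $\Pi\ge E/2$ on $[1/\tau,\infty)$. Indeed, for $1/\tau\le q\le L$ we have $E(-q)\le1$ and $E(q)\ge2$. For $L\le q\le KL$, one of the factors $|Ll-q|/(Ll+q)$ is at most $1/4$. For $q\ge KL$ we have $E(-q)\le0$.

Since $E(q)\le e^{\tau q}$, inequality (3.13) becomes
$$\int_0^\infty EU\,dq\le C+C\int_0^\infty\langle q\rangle^{-1/2}EU\,dq.$$
Both integrals are finite, and the contribution of large $q$ on the right can be absorbed. Thus $\int EU\,dq\le C$, uniformly in $K$. As $K\to\infty$, we have $E(q)\to e^{\tau q}$. Fatou's lemma gives $\int_0^\infty e^{\tau q}U(q)\,dq<\infty$, which implies $\mu([-\tau,\tau])=0$. □

### 3.4. Proof of Theorem 1

We show that $w$ vanishes near the flat point $t_0$, again translated to $0$. Suppose that $\mu([-\tau,\tau])=O(\tau^l)$, which is true for $l=0$. By Lemma 3, $f=f_l+O(|t|^{l+1/2})$ with a polynomial $f_l$ of degree at most $l$.

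If $f_l\ne0$, then $f(t)=at^j(1+o(1))$ with $a\ne0$. By (3.1) and $\mu\ge0$, the function $f$ must be positive on both sides, and $\mu$ has mass on both sides. In particular $t_0<T_1$. After shrinking $\chi$ and $\delta$, we have $v_\pm\ge0$ and $f\ge c|t|^j$ on $(-\delta,\delta)$. By Lemma 4 and $w\mu=0$, Theorem 2 applies to $v_+$ and $v_-$. Hence $w=0$ near $t_0$.

If $f_l=0$, then (3.1) with $q=1/\tau$ gives $\mu([-\tau,\tau])=O(\tau^{l+1})$, and we repeat the argument. If this happens for every $l$, Theorem 3 shows that $\mu=0$ near $t_0$. By Lemmas 2 and 3, $w$ is analytic there. Being flat, it vanishes near $t_0$.

So the flat points form an open and closed subset of the interval $(0,T_1]\cap(0,T)$. This subset is empty, because $w$ is positive near the initial time. Every accumulation point of zeros of a smooth function is a flat point, and the remaining assertions follow. □

**Remark 1.** The proof uses the linearity of the equation, the absence of control bounds and the fact that one point is constrained. It does not cover the semilinear problems or general constraint sets of [8]. For $T_1=T$, it does not decide whether touch points can accumulate at $T$.

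## 4. LONG TIME HORIZONS

### 4.1. The number of touch points

Let $b$ be constant and $T_1=T$. The stationary problem is to minimize $\frac12\|A^{-1}Bu-y_d\|^2+\frac\lambda2|u|^2$ over $u\in\mathbb R^m$, subject to $\hat k(0)^\top u\le b$. Let $u_\infty$ be its solution and $\mu_\infty$ its multiplier.

**Theorem 4.** *In this setting assume* (A.1), (A.2), *$\mu_\infty>0$, and $\hat k(i\xi)\ne0$ for all $\xi\in\mathbb R$. There is $c>0$ such that, for all large $T$, some interval $I_T\subset(0,T)$ of length $cT$ has the following properties:*
$$0\le b-\bar y(x_0,t)\le\exp(-e^{cT})\quad\text{on }I_T,$$
*and every subinterval of $I_T$ of length $e^{-cT}$ contains a touch point. In particular, $\mathcal A$ has at least $e^{cT}$ isolated points.*

*Proof.* All constants are independent of $T$.

*Step 1: Uniform bounds.* For a control $u$, write $w_u=b-y_u(x_0,\cdot)$. The function $w_{u_\infty}$ is $O(e^{-c_0t})$ and positive near $0$. The stationary optimality condition gives
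$$\nabla J(u_\infty)(t)=-\mu_\infty\int_t^Tk(t'-t)\,dt'+O(e^{-c_0t}+e^{-c_0(T-t)}).$$
Hence
$$J(u)-J(u_\infty)=\mu_\infty\int_0^Tw_u\,dt+\mathcal Q(u-u_\infty)+O(1+\|u-u_\infty\|_{L^2}),\tag{4.1}$$
where $\frac\lambda2\|\cdot\|_{L^2}^2\le\mathcal Q\le C\|\cdot\|_{L^2}^2$.

Let $\iota$ be the first unit vector. For large $C$, the control $u^0=u_\infty-Ce^{-c_0t/2}\iota$ is strictly feasible for every $T$. Comparison with $u^0$ in (4.1) gives
$$\int_0^T(|\bar u-u_\infty|^2+w)\,dt\le C,\qquad J(\bar u)\ge J(u_\infty)-C.\tag{4.2}$$
By (2.1) and convexity, $\int w_u\,d\mu\le J(u)-J(\bar u)$. Taking $u=u^0$ and $u=u^0-1_{(t-1,t)}\iota$ shows that $\mu$ has uniformly bounded mass on unit intervals.

By (2.9) and Lemma 2, $g$ is uniformly analytic on $[1,T-1]$. Thus $f$ is uniformly bounded in $C^{1/2}$ there. The functions $\chi(\cdot-t)w$ satisfy the estimate defining $\mathcal E$ with uniform constants, for a fixed cutoff whose translate is supported in $[1,T-1]$.

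*Step 2: A long interval on which $f$ is positive.* Call $t$ *$l$-good* if $[t-l,t+l]\subset[0,T]$ and $\int_{t-l}^{t+l}(|\bar u-u_\infty|^2+w)\le1/l$. We claim that, for large $l$, every $l$-good $t$ satisfies $f\ge\mu_\infty/2$ on $[t-1,t+1]$.

Otherwise, translate a sequence of counterexamples with $l\to\infty$ to the origin. Along a subsequence, $\mu\to\mu^*$ vaguely and $f\to f^*$ locally uniformly. Passing to the limit in (2.1) gives $k(-\cdot)*(\mu^*-\mu_\infty)=0$. Since $\hat k(i\xi)\neq0$, we have $\mu^*=\mu_\infty\,dt$. Since $w\to0$ in $L^1_{\rm loc}$, testing (2.8) with Gevrey functions yields $f^*=\mu_\infty$, a contradiction.

Fix a large $l$. By (4.2), the times that are not $l$-good are covered by a bounded number of intervals of length $4l$. So there is an interval $I$ of $l$-good times with $|I|\ge cT$.

*Step 3: Improvement of smallness.* Translate a good time to $0$, and suppose that $\int_{-2}^2w\le e^{-\omega}$ with $\omega$ large. Let $v=\chi w$, where $\chi=1$ on $[-1,1]$ and $\operatorname{supp}\chi\subset[-2,2]$. From $|\hat v(i\xi)|\le\min(e^{-\omega},C\langle\xi\rangle^Me^{-\sqrt{2|\xi|}})$ we obtain
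$$\|v\|_{C^j}\le C_j\,\omega^{M_j}e^{-\omega}.\tag{4.3}$$
Put $\beta=\omega/10$ and $v_\beta=e^{-\beta t^2}v$. For $s=\sigma+i\xi$ with $\xi>0$, we have $|\operatorname{Im}z|\le|\sigma|/\sqrt{2\xi}$. By (2.3) and symmetry, $\operatorname{Re}P(s)\ge0$ whenever $\sqrt{2|\xi|}\ge|\sigma|+C$. For the other $\xi$ we use (2.2) and $|\hat v_\beta(s)|\le e^{2|\sigma|-\omega}$. Thus, for every real $\sigma$,
$$\langle P(\partial)v_\beta,e^{-2\sigma t}v_\beta\rangle=\frac1{2\pi}\int\operatorname{Re}P(s)\,|\hat v_\beta(s)|^2d\xi\ge-Ce^{6|\sigma|-2\omega}.$$
Average in $\sigma$ with the density $(\pi\beta)^{-1/2}e^{-\sigma^2/\beta}$. The mean of $e^{-2\sigma t}$ is $e^{\beta t^2}$, and $P$ is even. Hence
$$\langle P(\partial)v,v_\beta\rangle\ge-Ce^{9\beta-2\omega}.$$

Let $\chi_1$ be a cutoff supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. By (2.8), $w\mu=0$ and (4.3), the left-hand side equals $-\int\chi_1fv_\beta\,dt+O(\omega^Me^{-\omega-\beta/4})$. Consequently,
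$$\int_{|t|\le\beta^{-1/2}}w\,dt\le C\omega^Me^{-1.025\,\omega}.$$
Suppose now that $\int_{t-2}^{t+2}w\le e^{-\omega}$ for all $t$ in a subinterval of $I$. By covering, the same bound holds with $1.02\,\omega$ in place of $\omega$ after the subinterval is shortened by $2$ at each end. We start from $\omega=\log l$ and iterate $\lfloor|I|/8\rfloor$ times. This gives $\omega\ge e^{cT}$ on the middle half of $I$, and (4.3) gives the bound on $w$.

*Step 4: Spacing.* Suppose that an interval of length $h\le1$ in this middle half contains no touch point. On it, $P(\partial)w=-f\le-\mu_\infty/2$. Test with a rescaled cutoff $\chi_h$ supported there. Since
$$\|P(\partial)\chi_h\|_\infty\le C\int\langle\xi\rangle^Me^{\sqrt{2|\xi|}-c|h\xi|^{2/3}}d\xi\le e^{C/h^2},$$
we get $ch\le e^{-\omega+C/h^2}$. Hence $h\le C\omega^{-1/2}\le e^{-cT}$. The touch points are isolated by Theorem 1. □

### 4.2. Example

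Let $\Omega=(-2,2)$, $x_0=0$, $m=1$, $e_1=1_{\{|x|>1\}}$, $y_0=0$ and $b=1$, and let $y_d$ be a constant. Then (A.1) and (A.2) hold, and
$$\hat k(s)=\frac1{2(s+c_0)\cosh\sqrt{s+c_0}}$$
has no zeros. The unconstrained stationary optimal control is a positive multiple of $y_d$, so that $\mu_\infty>0$ for large $y_d$.

The stationary optimum then lies on the bound. Nevertheless, by Theorem 1, the optimal state of (P) does not stay on the bound during any time interval, however long the horizon. By Theorem 4, it touches the bound at least $e^{cT}$ times for large $T$.
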